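# Empirical Likelihood Weighted Estimation of Average Treatment Effects When the Propensity Models Nearly Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood weighted (ELW) estimators of the average treatment effect (ATE) in randomized clinical trials (RCTs) handle missing outcomes by calibrating on several fitted propensity scores. Their normal approximation requires the constraints to remain linearly independent in the limit. This fails when outcomes are missing completely at random, and when two models differ only in weak predictors. We study these cases for logistic propensity models with a fixed number of bounded covariates. Under a generic rank condition, we show that the limit is a normal mixture with random location and scale. If the outcome regression is misspecified, its mean can be nonzero although one propensity model is correct. We bound this bias by an explicit multiple of $\sqrt{q/N}$, where $N$ is the sample size and $q$ is the number of regressors outside the correct model. As $q$ grows, an example with a single wrong model attains the bound, including its constant, and the limiting coverage of the Wald interval tends to zero. We then merge the propensity models into one. For prespecified outcome functions, we prove that the resulting Wald interval is valid uniformly over compact sets of propensity parameters. This needs no rank condition and holds even where the estimator is not asymptotically normal.

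## 1 Introduction

Most RCTs lose some of their outcomes. When these are missing at random, the ATE can be estimated by reweighting the respondents so that they resemble the full sample. Qin and Zhang [1] obtained such weights by empirical likelihood (EL), calibrating on a fitted propensity score and a working outcome regression. Han and Wang [2] calibrated on several models of each kind, so that one correct model suffices for consistency. This property, multiple robustness, was developed further in [3, 4].

Tan, Wen, Liang and Yan [5] adapted the method to RCTs. Their ELW estimator calibrates the respondents of each arm to averages over both arms. They showed that it is asymptotically normal when each arm has a correct propensity model in its list. The influence function involves the inverse Gram matrix of the limiting constraint functions, and recent work keeps conditions of this kind. The high-dimensional theory of Xia and Qiu [6] bounds the eigenvalues of the covariance matrix of the calibration functions, propensity scores included, away from zero. The EL adjustment of Lou et al. [7] also assumes a nonsingular covariance matrix.

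The Gram matrix is singular in the simplest case of all. If outcomes are missing completely at random (MCAR), every fitted propensity score tends to a constant. Its constraint does not disappear, because rescaling a constraint leaves the weights unchanged. The weights instead balance a direction chosen by sampling noise. The same happens when two models agree on the strong predictors and differ on weak ones, which is exactly when an analyst would wish to keep both. It is natural to ask whether a correct model still protects inference in these cases.

In this article, we answer the question for logistic propensity models with a fixed number of bounded covariates.

- We derive the limit law near a point where the models coincide, under a generic rank condition. Because of the pooled constraint in [5], it can be non-normal under MCAR with just one model per arm.
- We bound the bias that additional models can cause when the outcome regression is misspecified. The bound is asymptotically sharp in the number of extra regressors, and it also applies to the estimator of [2]. The limiting coverage of the Wald interval can be arbitrarily close to zero.
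- We prove that one merged model, with prespecified outcome functions, gives uniformly valid Wald intervals over compact parameter sets, with no rank condition.

Li, Gu and Liu [8] showed that multiply robust estimators are doubly robust estimators built on combinations of the candidate models. Our limit describes that combination when it stays random. The use of local sequences follows work on weak instruments [9] and model averaging [10], and the non-uniformity is akin to that after model selection [11]. Taking a union of regressors is familiar from double selection [12], and calibrating on propensity derivatives [6, 13] is another way to remove the effect of fitting a model. Our uniform theorem uses a normalization device from Watanabe's singular learning theory [14]. To our knowledge, the limit law, the bias bound and the rank-free theorem are new.

Section 2 states the results, and Section 3 gives the implementation. Section 4 examines two examples in closed form, and Section 5 concludes. The proofs are in the supplementary material that follows.

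## 2 Proposed Methodology

Section 2.1 describes the estimator, and Section 2.2 gives its limit when the models nearly coincide. Section 2.3 quantifies the bias. Section 2.4 treats the merged model.

### 2.1 RCTs with missing outcomes

We observe $N$ independent copies of $(X,W,R,RY)$. Here $X$ is the covariate vector, $W$ is the treatment indicator, $Y=WY_1+(1-W)Y_0$, and $R=1$ if $Y$ is observed. Let $\mu_w=E(Y_w)$ and $\theta=\mu_1-\mu_0$. Write $A_1=W$, $A_0=1-W$ and $\delta_w=P(W=w)\in(0,1)$, and let $\mathbb P_N$ denote the average over all $N$ subjects. We assume the following throughout.

**(A1)** The law of $(X,Y_1,Y_0)$ is fixed and $W$ is independent of this vector. The vector $X$ is bounded with nonsingular covariance, and $E(Y_w^2)<\infty$. With $m_w=E(Y_w\mid X)$ and $\sigma_w^2=\operatorname{var}(Y_w\mid X)$, we have $E(\sigma_1^2+\sigma_0^2)>0$.

**(A2)** Given $(X,Y_1,Y_0)$ and $W=w$, the indicator $R$ is Bernoulli with probability $\pi_{w,N}(X)=\operatorname{expit}\ell_{w,N}(X)$.

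**(A3)** Arm $w$ has $C_w$ logistic models. Model $c$ places the logit in the space $V_w^c$ spanned by 1 and some coordinates of $X$. Its maximum likelihood fit in that arm is $\hat\pi_w^c=\operatorname{expit}\hat\ell_w^c$. Model 1 is correct, that is, $\ell_{w,N}\in V_w^1$.

Let $g_w$ be a prespecified, possibly empty, vector of bounded functions of $X$, which we call the outcome functions. Put
$$\hat S_w=\operatorname{span}\{1,g_w,\hat\pi_w^1,\dots,\hat\pi_w^{C_w}\}.$$
The ELW weights of arm $w$ maximize $\prod_i p_i$ over the respondents of that arm, subject to $p_i>0$ and
$$\sum_i p_if(X_i)=\mathbb P_Nf\qquad\text{for all }f\in\hat S_w. \tag{1}$$
With $\hat\mu_w=\sum_ip_iY_i$, the estimator of [5] is $\hat\theta=\hat\mu_1-\hat\mu_0$. Replacing $\mathbb P_Nf$ in (1) by the average over arm $w$ gives the within-arm estimator $\tilde\theta$ of [1, 2].

Let $\hat s^2$ be the plug-in variance computed with the correct model 1, as specified in Section 3. The Wald interval of level $1-\gamma$ is $\hat\theta\pm t_\gamma\hat s/\sqrt N$, where $t_\gamma=\Phi^{-1}(1-\gamma/2)$.

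### 2.2 Nearly coincident propensity models

Suppose that
$$\ell_{w,N}=\ell_w+\frac{h_w}{\sqrt{\delta_wN}},\qquad \ell_w\in\bigcap_cV_w^c,\quad h_w\in V_w^1. \tag{2}$$
Thus model 1 is exactly correct, and the others miss at most a weak signal. MCAR is the case in which $\ell_w$ is constant and $h_w=0$.

Put $\pi_w=\operatorname{expit}\ell_w$ and $v_w=\pi_w(1-\pi_w)$. Let $E_X$ denote integration over $X$ alone, and define $\langle f,f'\rangle_w=E_X(v_wff')$, with norm $\|\cdot\|_w$. Let $P_w^c$ and $P_w$ be the orthogonal projections, in this inner product, onto $V_w^c$ and onto $V_w=\sum_cV_w^c$.

Take independent standard Gaussian elements $Z_w$ of $(V_w,\langle\cdot,\cdot\rangle_w)$, and set $\zeta_w=h_w+Z_w$. Let $S_w$ be the random space spanned by
$$\begin{cases}1,\ g_w,\ P_w^c\zeta_w\ \ (1\le c\le C_w),&\text{if $\ell_w$ is constant},\\ 1,\ g_w,\ \pi_w,\ v_w(P_w^c-P_w^1)\zeta_w\ \ (2\le c\le C_w),&\text{otherwise}.\end{cases} \tag{3}$$

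**(R)** In each arm, the functions in (3) are linearly independent in $L^2(X)$ for at least one value of $\zeta_w\in V_w$.

Their Gram determinant is a polynomial in $\zeta_w$, so (R) implies independence almost surely.

Let $a_w$ minimize $E_X\{(m_w-a)^2/\pi_w\}$ over $a\in S_w$, and put $e_w=m_w-a_w$. Define the random quantities
$$B_w=\delta_w^{-1/2}\big\langle e_w/\pi_w,\ (P_w-P_w^1)Z_w\big\rangle_w, \tag{4}$$
$$\tau^2=\operatorname{var}(m_1-m_0)+\sum_w\frac{E(\sigma_w^2/\pi_w)+\|(I-P_w)(e_w/\pi_w)\|_w^2}{\delta_w}+\delta_1\delta_0E_X\Big(\frac{e_1}{\delta_1}+\frac{e_0}{\delta_0}\Big)^2, \tag{5}$$
$$s^2=\tau^2+\sum_w\delta_w^{-1}\|(P_w-P_w^1)(e_w/\pi_w)\|_w^2 .$$

**Theorem 1.** *Assume (A1)–(A3), (2) and (R). The weights exist with probability tending to one, and*
$$\big(\sqrt N(\hat\theta-\theta),\ \hat s^2\big)\ \xrightarrow{d}\ \big(B_1-B_0+\tau\xi,\ s^2\big),$$
*where $\xi\sim N(0,1)$ is independent of $(Z_1,Z_0)$. The limit of $\sqrt N(\tilde\theta-\theta)$ has the same form, with $m_w-\mu_w$ in place of $e_w$ in the last term of (5).*

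The theorem also holds for fitted outcome models $g_w(\cdot;\hat\beta_w)$. For this we require that $\hat\beta_w-\beta_w^*=O_p(N^{-1/2})$ and that $g_w$ and its first two derivatives in $\beta$ be bounded near $\beta_w^*$. In (3), $g_w$ then means $g_w(\cdot;\beta_w^*)$.

If $m_w\in\operatorname{span}\{1,g_w\}$ in both arms, then $e_w=0$ and the limit is normal with the efficient variance of [5]. Everything below therefore concerns the case that the propensity models are meant to protect, a misspecified outcome regression.

### 2.3 The price of multiple robustness

We call the mean $E(B_1-B_0)$ of the limit law the *asymptotic bias*. It can be nonzero because $e_w$ depends on $Z_w$.

Let $q_w=\dim V_w-\dim V_w^1$, and let $\phi_1,\dots,\phi_{q_w}$ be an orthonormal basis of the orthogonal complement of $V_w^1$ in $V_w$. Put
$$\Lambda_w=\sum_jE\{\pi_w(1-\pi_w)^2\phi_j^2\}\le q_w,\qquad \kappa_w^2=\min_{a\in\operatorname{span}\{1,g_w,\pi_w\}}E\{(m_w-a)^2/\pi_w\}.$$

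**Theorem 2.** *Under the conditions of Theorem 1, for any number of models and any $h_w\in V_w^1$,*
$$|E(B_1-B_0)|\le\frac12\sum_w\kappa_w\sqrt{\Lambda_w/\delta_w}. \tag{6}$$

Two models are enough to approach this bound. Consider the following design.

- The covariates $U_*,U_0,U_1,\dots,U_q$ are independent symmetric signs.
- In both arms, model 1 uses $(U_*,U_0)$, model 2 uses $(U_*,U_1,\dots,U_q)$, and $g_w$ is empty.
- The limiting logit is $\ell_1=\ell_0=\alpha_0+\alpha_1U_*$, for arbitrary fixed $\alpha_0,\alpha_1$. Write $\pi$ and $v$ for the common functions, and put $\omega=E(v)$ and $\nu=E\{\pi(1-\pi)^2\}$.
- The outcomes are $Y_1=Y_0=vU_0+\varepsilon$, where $\varepsilon$ is independent noise with mean zero and variance $\sigma^2>0$.

Treatment has no effect on the outcome in this design. The choice $\alpha_1=0$ places it near MCAR.

**Theorem 3.** *In this design the conditions of Theorem 1 hold. If $h_1=-h_0=\omega^{-1/2}(\sqrt q\,U_0+qU_*)$, then:*

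*(i) The ratio of the two sides of (6) tends to one as $q\to\infty$.*

*(ii) For any constants $K_q=o(\sqrt q)$,*
$$\lim_{q\to\infty}\limsup_{N\to\infty}P\big(|\hat\theta-\theta|\le K_q/\sqrt N\big)=0,$$
*and the same holds for $\tilde\theta$. The coverage of the Wald interval tends to zero in the same iterated limit.*

*If instead $h_1=h_0=0$ and $\alpha_1\neq0$, so that the data law is fixed and both models are correct, then:*

*(iii) As $N\to\infty$ and then $q\to\infty$, the coverage of the Wald interval tends to*
$$2\Phi\bigg(t_\gamma\sqrt{1-\frac{\nu^2/\omega}{\nu+\sigma^2E(1/\pi)}}\bigg)-1<1-\gamma .$$

### 2.4 Uniform inference with a merged model

The term (4) vanishes when $V_w^1=V_w$. We therefore propose to replace the list in each arm by the single logistic model $V_w$ that contains all its regressors. This model is correct whenever any member of the list is.

Merging does not remove every degeneracy. The fitted score still collapses to a constant under MCAR. If $g_w$ contains the covariates, it is collinear with the other constraints to first order as well, and (R) fails. The next theorem covers all such cases.

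**Theorem 4.** *Assume (A1)–(A3) with $C_1=C_0=1$, and let $g_1,g_0$ be any prespecified bounded functions. Let $\mathcal K_w\subset V_w$ be compact. Uniformly over true logits in $\mathcal K_1\times\mathcal K_0$, the weights exist with probability tending to one, and*
$$\sup_{x\in\mathbb R}\Big|P\big\{\sqrt N(\hat\theta-\theta)/\hat s\le x\big\}-\Phi(x)\Big|\to0 .$$

At a fixed law with $\pi_w\notin\operatorname{span}\{1,g_w\}$ in both arms, the proof gives a normal limit with variance (5) and $S_w=\operatorname{span}\{1,g_w,\pi_w\}$. Enlarging $V_w$ can only decrease (5), as with inverse probability weighting [15]. At such laws the merged estimator is thus at least as efficient as one that uses the correct small model alone.

## 3 Implementation Details

The weights are computed by the usual dual Newton method, after redundant constraints are removed. It is convenient to orthonormalize the constraint functions first, which does not change the weights.

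The variance estimate is obtained in three steps. Write $\tilde\pi_w=\hat\pi_w^1$. For the proposed method this is the merged fit.

*Step 1.* Among the respondents of arm $w$, regress $Y$ on $\hat S_w$ with weights $\tilde\pi_w^{-2}$. Call the fitted function $\hat a_w$.

*Step 2.* Find $\hat r_w\in V_w^1$ such that, for all $f\in V_w^1$,
$$\mathbb P_N\{A_w\tilde\pi_w(1-\tilde\pi_w)\hat r_wf\}=\mathbb P_N\{A_wR(\tilde\pi_w^{-1}-1)(Y-\hat a_w)f\}.$$

*Step 3.* Let $\hat s^2$ be the sample variance of $\hat\varphi_1-\hat\varphi_0$, where
$$\hat\varphi_w=\frac{A_wR}{\delta_w\tilde\pi_w}(Y-\hat a_w)+\hat a_w-\frac{A_w(R-\tilde\pi_w)}{\delta_w}\hat r_w .$$

This is the usual influence function, with the projection on the score of model 1 removed.

## 4 Examples

The formulas in this section are exact limits, not simulation results.

### 4.1 One model under MCAR

Let $X$ have mean zero and covariance $I_p$, with $p\ge2$. Suppose that $m_w=\mu_w+\beta^\top X$ with $\beta\ne0$, and that the response probabilities are constants $\rho_w$. Use one logistic model in $X$ for each arm and no outcome functions.

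Then $S_w=\operatorname{span}\{1,n_w^\top X\}$, where $n_1,n_0$ are independent and uniform on the unit sphere. Hence $e_w=\beta^\top(I-n_wn_w^\top)X$. Theorem 1 gives the limit $\tau\xi$, with
$$\tau^2=\sum_w\frac{E(\sigma_w^2)}{\delta_w\rho_w}+\frac{\big|\beta-\delta_0n_1n_1^\top\beta-\delta_1n_0n_0^\top\beta\big|^2}{\delta_1\delta_0}.$$
The variable $\tau^2$ is not constant. The limit therefore has kurtosis $3E(\tau^4)/\{E(\tau^2)\}^2>3$ and is not normal.

For $\tilde\theta$, the last numerator is $|\beta|^2$ and the limit is normal. The non-normality here comes entirely from pooling the two arms in (1). By Theorem 4, the Wald interval for $\hat\theta$ nevertheless has the correct asymptotic level.

### 4.2 Two models

In the design of Theorem 3 with $\alpha_1\ne0$, Section S.4 shows that
$$B_w=\frac{\nu}{\sqrt{\omega\delta_w}}\cdot\frac{z_0Q}{z_0^2+Q}.$$
Here $z_0$ is the standardized imbalance in $U_0$ among the respondents of arm $w$, and $Q\sim\chi_q^2$ measures the noise fitted by model 2.

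Model 1 alone would remove this term. With both models, the fraction $Q/(z_0^2+Q)$ of the imbalance remains. When the signal $z_0^2$ equals the noise $Q$, half of it remains, which explains the constant in (6).

In part (iii), the reported variance omits this uncorrected imbalance. As $\alpha_1$ and $\sigma$ tend to zero, the limiting coverage approaches $2\Phi(t_\gamma\sqrt\rho)-1$, where $\rho=\operatorname{expit}\alpha_0$. For a nominal 95% interval and a response rate of one half, this is about 83%.

## 5 Conclusion

A correct propensity model in the list does not guarantee valid inference for the ELW estimator. When logistic models nearly coincide and the outcome regression is misspecified, a wrong model can cause a bias of order $\sqrt{q/N}$, and (6) gives the asymptotically sharp constant. Merging the models restores uniformly valid Wald intervals, including under MCAR.

Our limits take $N\to\infty$ before $q\to\infty$. Theorem 4 requires prespecified outcome functions. We have not treated lists with different link functions or bootstrap standard errors.

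## Supplementary Material

We drop the index $w$ when working in one arm, so that $\delta=\delta_w$ and $A=A_w$. The norm $\|\cdot\|_\infty$ is the essential supremum under the law of $X$, and $\|\cdot\|_2$ is the $L^2(X)$ norm. All laws of large numbers and central limit theorems below concern finitely many averages whose summands have square-integrable envelopes of fixed law, or products of two such summands. They therefore apply to our triangular arrays.

### S.1 A limit theorem for random constraint spaces

In this section we assume (A1)–(A3) and only that $\ell_N\to\ell$. For $f\in L^2(X)$, put
$$\mathbb Z_N(f)=\sqrt{N/\delta}\;\mathbb P_N\{A(R-\pi_N)f\}.$$
Define $Z_N\in V$ by $\langle Z_N,f\rangle=\mathbb Z_N(f)$ for $f\in V$. Then $Z_N\xrightarrow{d}Z$.

Let $\eta_N=(\delta N)^{-1/2}$. For $f\in V^1$, the log-likelihood at $\ell_N+\eta_Nf$ exceeds that at $\ell_N$ by $\langle Z_N,f\rangle-\|f\|^2/2+o_p(1)$. It is concave in $f$, so its maximizer differs from that of the quadratic by $o_p(1)$ [16]. Thus
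$$\hat\ell^1=\ell_N+\eta_N\{P^1Z_N+o_p(1)\}. \tag{S1}$$
Under (2), the same expansion about $\ell$ has linear term $\langle h+Z_N,f\rangle$. Hence, for every $c$,
$$\hat\ell^c=\ell+\eta_N\{P^c(h+Z_N)+o_p(1)\}. \tag{S2}$$

**Lemma S1.** *Suppose that in each arm there are deterministic finite vectors $b_N,b$ of bounded functions with $\|b_N-b\|_\infty\to0$, random matrices $M_N$, and a continuous matrix-valued function $M$ on $V$ such that:*

*(F1) with probability tending to one, $\hat S$ is spanned by the components of a vector $\hat u$ with $\|\hat u-M_Nb_N\|_\infty=o_p(N^{-1/2})$;*

*(F2) $M_N=M(Z_N)+o_p(1)$;*

*(F3) the components of $M(Z)b$ are almost surely linearly independent in $L^2(X)$.*

*Then the conclusions of Theorem 1 for $\hat\theta$ and $\hat s$ hold, with $S$ the span of the components of $M(Z)b$.*

*Proof.* Put $D=AR/(\delta\tilde\pi)$.

*Step 1: imbalances.* Since $1/\tilde\pi=1+\exp(-\hat\ell^1)$, (S1) gives, uniformly in $X$,
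$$\frac1{\tilde\pi}-\frac1{\pi_N}=-\frac{1-\pi_N}{\pi_N}(\hat\ell^1-\ell_N)+O_p(N^{-1}).$$
Let $f_N\to f$ in $L^2(X)$ be deterministic. In $\sqrt N\,\mathbb P_N\{(D-1)f_N\}$, this difference contributes
$$-\delta^{-1/2}\langle f/\pi,P^1Z_N\rangle+o_p(1)=-\delta^{-1/2}\,\mathbb Z_N\{P^1(f/\pi)\}+o_p(1).$$
Also,
$$\frac{AR}{\delta\pi_N}-1=\frac{A(R-\pi_N)}{\delta\pi_N}+\Big(\frac A\delta-1\Big).$$
Consequently $\sqrt N\,\mathbb P_N\{(D-1)f_N\}=\Delta_N(f)+o_p(1)$, where
$$\Delta_N(f)=\delta^{-1/2}\,\mathbb Z_N\{(I-P^1)(f/\pi)\}+\sqrt N\,\mathbb P_N\{(A/\delta-1)f\}. \tag{S3}$$
Because $E(Y-m\mid X,W=w,R)=0$, the same expansion shows that $\tilde\pi$ may be replaced by $\pi$ in $\sqrt N\,\mathbb P_N\{D(Y-m)\}$, with error $o_p(1)$.

*Step 2: the weights.* Put
$$d_N=\mathbb P_N\{(D-1)\hat u\},\qquad \Gamma_N=\mathbb P_N\{AR(\delta\tilde\pi)^{-2}\hat u\hat u^\top\}.$$
By (F1), (F2) and Step 1, $\|\hat u\|_\infty=O_p(1)$ and $d_N=O_p(N^{-1/2})$. Moreover, $\Gamma_N$ converges in law to $\delta^{-1}M(Z)E(bb^\top/\pi)M(Z)^\top$. By (F3), $\Gamma_N^{-1}=O_p(1)$.

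On the ball $|\lambda|\le N^{-1/3}$, consider
$$L(\lambda)=\mathbb P_N\{AR\log(\delta\tilde\pi+\lambda^\top\hat u)-\lambda^\top\hat u\}.$$
Uniformly on this ball,
$$L(\lambda)-L(0)=\lambda^\top d_N-\tfrac12\lambda^\top\Gamma_N\lambda+O_p(|\lambda|^3).$$
With probability tending to one, this is negative on the boundary, so $L$ has an interior maximizer $\hat\lambda$. The equation $0=d_N-\Gamma_N\hat\lambda+O_p(|\hat\lambda|^2)$ gives $\hat\lambda=O_p(N^{-1/2})$.

For respondents, put $p_i=[N(\delta\tilde\pi+\hat\lambda^\top\hat u)(X_i)]^{-1}>0$. Stationarity of $L$ is exactly (1). Since $\tilde\pi\in\hat S$, the numbers $1/p_i$ are the values of one function in $\hat S$. Any other feasible $p'$ therefore satisfies
$$\sum_i\log(p_i'/p_i)\le\sum_i(p_i'-p_i)/p_i=0,$$
with equality only if $p'=p$. Hence the $p_i$ are the ELW weights.

By (1), $\hat\mu=\sum_ip_i\{Y_i-\hat a(X_i)\}+\mathbb P_N\hat a$. Uniformly over respondents,
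$$Np_i=(\delta\tilde\pi)^{-1}-(\delta\tilde\pi)^{-2}\hat\lambda^\top\hat u+O_p(N^{-1}).$$
The middle term contributes zero, by the normal equations for $\hat a$. Therefore
$$\hat\mu=\mathbb P_N\{D(Y-m)+(D-1)(m-\hat a)+m\}+O_p(N^{-1}). \tag{S4}$$

*Step 3: the limit.* The normal equations and (F1) give $\|\hat a-\hat\vartheta^\top b_N\|_\infty=o_p(N^{-1/2})$, where $\hat\vartheta=\vartheta(Z_N)+o_p(1)$ and
$$\vartheta(z)=M(z)^\top\{M(z)E(bb^\top/\pi)M(z)^\top\}^{-1}M(z)E(bm/\pi).$$
By (F3), $\vartheta$ is almost surely continuous at $Z$. Also $\vartheta(Z)^\top b=a$. Combining (S4) with Step 1,
$$\sqrt N(\hat\mu-\mu)=\sqrt N\,\mathbb P_N\Big\{\frac{AR(Y-m)}{\delta\pi}+m-\mu\Big\}+\Delta_N(m)-\vartheta(Z_N)^\top\Delta_N(b)+o_p(1).$$

The finitely many normalized sums here, together with $Z_{1,N}$ and $Z_{0,N}$, are jointly asymptotically normal. Their summands are of four types:
$$AR(Y-m)f(X),\qquad A(R-\pi_N)f(X),\qquad (W-\delta_1)f(X),\qquad f(X)-Ef(X).$$
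Different types are uncorrelated. The first two types are also uncorrelated across arms.

Apply the continuous mapping theorem, and write $I-P^1=(P-P^1)+(I-P)$ in (S3). The part $P-P^1$ yields $B_w$. All remaining Gaussian variables are uncorrelated with $(Z_1,Z_0)$, and so are independent of it. Given $(Z_1,Z_0)$, their contribution is centered normal. Its variance is (5), because
$$(A_1/\delta_1-1)e_1-(A_0/\delta_0-1)e_0=(W-\delta_1)(e_1/\delta_1+e_0/\delta_0).$$

*Step 4: the variance estimate.* Up to $o_p(1)$ in the empirical $L^2$ norm, $\hat\varphi_w$ is a linear combination of finitely many fixed functions of the data. The coefficients converge jointly with the sums above, and those of $\hat r$ converge to those of $P^1(e/\pi)$. The limiting combination is
$$\varphi_w=\frac{AR(Y-m)}{\delta\pi}+\frac{A(R-\pi)}{\delta}(I-P^1)(e/\pi)+\Big(\frac A\delta-1\Big)e+m .$$
For fixed $(Z_1,Z_0)$, the variance of $\varphi_1-\varphi_0$ over a new observation is $s^2$. The law of large numbers for the finitely many second moments completes the proof. ∎

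### S.2 Proof of Theorem 1

Write $\hat\ell^c=\ell+\eta_N\hat f^c$. Uniformly in $X$,
$$\hat\pi^c=\pi+\eta_Nv\hat f^c+\tfrac12\eta_N^2v(1-2\pi)(\hat f^c)^2+O_p(N^{-3/2}).$$
If $\ell$ is constant, let $\hat u$ consist of $1$, $g$ and the functions $(\hat\pi^c-\pi)/(\eta_Nv)$. Otherwise, let it consist of $1$, $g$, $\hat\pi^1$ and the functions $(\hat\pi^c-\hat\pi^1)/\eta_N$ for $c\ge2$. In either case it spans $\hat S$.

Let $b_N=b$ list $1$, $g$, $\pi$, $vf$ and $v(1-2\pi)ff'$, where $f,f'$ run through a basis of $V$. Then (F1) holds with error $O_p(N^{-1})$. By (S2), (F2) holds with $M(Z)b$ equal to the list (3). Condition (R) gives (F3), and Lemma S1 applies. For fitted outcome models, add the components of $\partial g/\partial\beta$ at $\beta^*$ to $b$.

For $\tilde\theta$, the target is $\mathbb P_N(Jf)$ with $J=A/\mathbb P_NA$. Repeat Step 2 with $J\lambda^\top\hat u$ as the linear term of $L$. The imbalance is still $O_p(N^{-1/2})$, and (S4) gains the term
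$$\mathbb P_N\{(J-1)\hat a\}=\mathbb P_N\{(A/\delta-1)(\hat a-E_X\hat a)\}+o_p(N^{-1/2}).$$
Since $\pi\in S$, we have $E_Xe=0$ and hence $E_Xa=\mu$. Thus $(A/\delta-1)e$ becomes $(A/\delta-1)(m-\mu)$. ∎

### S.3 Proof of Theorem 2

Let $[f,f']=E_X(ff'/\pi)$ and $Z'=(P-P^1)Z$. Then
$$B=\delta^{-1/2}[e,vZ'],\qquad E[vZ',vZ']=\Lambda.$$
Let $m^\circ$ be the residual of $m$ after projection onto $\operatorname{span}\{1,g,\pi\}$ in this inner product, so that $[m^\circ,m^\circ]=\kappa^2$. Let $\Pi_S$ be the projection onto $S$. Since $S$ contains $1$, $g$ and $\pi$,
$$e=(I-\Pi_S)m^\circ=\tfrac12m^\circ+\tfrac12(I-2\Pi_S)m^\circ .$$
The first summand is deterministic, so its inner product with $vZ'$ has mean zero. The operator $I-2\Pi_S$ is an isometry, so the second summand has norm $\kappa/2$. The Cauchy–Schwarz and Jensen inequalities give $|E(B)|\le\frac12\kappa\sqrt{\Lambda/\delta}$. Summing over the arms proves (6). ∎

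### S.4 Proof of Theorem 3

For $0\le j\le q$, the functions $U_j/\sqrt\omega$ are orthonormal under $\langle\cdot,\cdot\rangle$. The functions $vU_j/\sqrt\nu$ are orthonormal under $[\cdot,\cdot]$. Both families are orthogonal to all functions of $U_*$. Hence $\kappa^2=\nu$ and $\Lambda=q\nu/\omega$, and the right side of (6) equals
$$\frac\nu2\sqrt{q/\omega}\,\big(\delta_1^{-1/2}+\delta_0^{-1/2}\big). \tag{S5}$$

Put $z_j=\langle\zeta,U_j\rangle/\sqrt\omega$, $n=\sum_{j\ge1}z_jU_j$ and $Q=\sum_{j\ge1}z_j^2$. Then $Q\sim\chi_q^2$ is independent of $z_0$, and $Z'=n/\sqrt\omega$. Write $B=\nu T/\sqrt{\omega\delta}$.

If $\alpha_1\ne0$, then $S=\operatorname{span}\{1,\pi,v(n-z_0U_0)\}$ and (R) holds. Projecting $m=vU_0$ gives
$$e=v\,\frac{QU_0+z_0n}{z_0^2+Q},\qquad T=\frac{z_0Q}{z_0^2+Q}. \tag{S6}$$

If $\alpha_1=0$, put $z_*=\langle\zeta,U_*\rangle/\sqrt\omega$. Then $S=\operatorname{span}\{1,\ z_*U_*+z_0U_0,\ z_*U_*+n\}$ and (R) again holds. Within $\operatorname{span}\{1,U_*,U_0,n\}$, the orthogonal complement of $S$ is spanned by
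$$k=U_0/z_0+n/Q-U_*/z_*.$$
Hence $e=vk/(z_0\|k\|_2^2)$, and
$$T=\frac{z_0Q}{z_0^2+Q+z_0^2Q/z_*^2}.$$

*(i)* In arm 1, $z_0\sim N(\sqrt q,1)$, and $z_*\sim N(q,1)$ when $\alpha_1=0$. In both cases $T/\sqrt q\to1/2$ in probability. The bound $|T|\le\sqrt Q/2$ gives uniform integrability, so the mean converges too. In arm 0 the sign is reversed. Thus $B_1-B_0$, divided by (S5), tends to one in probability and in mean.

*(ii)* We have $E_X(e^2/\pi)\le\nu$. This bounds both $\|e/\pi\|^2$ and $E_Xe^2$ by $\nu$, so
$$\tau^2\le s^2\le\frac{\sigma^2E(1/\pi)+2\nu}{\delta_1\delta_0}.$$
The right side does not depend on $q$. It also bounds the version of $\tau^2$ for $\tilde\theta$, since $E(m^2)\le\nu$. By Theorem 1,
$$\limsup_NP\big(\sqrt N|\hat\theta-\theta|\le K_q\big)\le P\big(|B_1-B_0+\tau\xi|\le K_q\big).$$
This tends to zero by (i), and the same argument applies to $\tilde\theta$. The bound on $s^2$ then gives the claim for the Wald interval.

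*(iii)* Now $z_0\sim N(0,1)$. As $q\to\infty$, (S6) shows that $T-z_0\to0$ and $[e-vU_0,e-vU_0]\to0$ in probability. Hence $B_1-B_0$ tends to a centered normal variable with variance $\nu^2/(\omega\delta_1\delta_0)$.

Both $P$ and $P^1$ map $(1-\pi)U_0$ to $(\nu/\omega)U_0$. So $\delta_1\delta_0\tau^2$ and $\delta_1\delta_0s^2$ both tend to
$$\sigma^2E(1/\pi)+E\{\pi(1-\pi)^3\}-\nu^2/\omega+E(v^2)=\sigma^2E(1/\pi)+\nu-\nu^2/\omega .$$
The stated coverage follows from Theorem 1. ∎

### S.5 Proof of Theorem 4

We use resolution of singularities in the following form [17, Corollary 4.9]. Let $f\not\equiv0$ be real analytic on $\mathbb R^d$. Then there are a real analytic manifold $\mathcal M$ and a proper surjective analytic map $\psi:\mathcal M\to\mathbb R^d$ such that, in suitable coordinates centered at any point of $\mathcal M$, $f\circ\psi$ is a monomial times a nonvanishing analytic function.

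The next lemma adapts the factorization argument of [14].

**Lemma S2.** *Let $F:\mathbb R^d\to L^\infty(X)$ be real analytic, and let $K\subset\mathbb R^d$ be compact. Then the set $\{F(\alpha)/\|F(\alpha)\|_2:\alpha\in K,\ F(\alpha)\ne0\}$ is relatively compact in $L^\infty(X)$.*

*Proof.* We may assume that $f=\|F\|_2^2$ is not identically zero. Since $f\ge0$, in each chart we have $f\{\psi(u)\}=u^{2k}\varrho(u)$, with a multi-index $k$ and $\varrho>0$.

Expand $F\{\psi(u)\}=\sum_jF_ju^j$ in $L^\infty$. For each coordinate $i$, we have $\|F\{\psi(u)\}\|_2=O(|u_i|^{k_i})$ near the origin. Hence $F_j=0$ whenever $j_i<k_i$. It follows that $F\{\psi(u)\}=u^kH(u)$, where $H$ is analytic with values in $L^\infty$ and $\|H(u)\|_2^2=\varrho(u)$.

Where $F\ne0$, its normalized value is thus $\pm H(u)/\sqrt{\varrho(u)}$. On a small closed cube, these functions form a compact set. Finitely many such cubes cover the compact set $\psi^{-1}(K)$. ∎

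To prove the theorem, take any sequence of true logits in $\mathcal K_1\times\mathcal K_0$. It suffices to find a subsequence along which the conclusions hold. We may assume that $\ell_N\to\ell$ in each arm, and we verify the conditions of Lemma S1.

Let $\phi$ be a basis of $V$, and write $\ell_N=\alpha_N^\top\phi$ and $\ell=\alpha_\infty^\top\phi$. Let $\Pi$ be the $L^2(X)$ projection onto $G=\operatorname{span}\{1,g\}$, and define
$$r(\alpha)=(I-\Pi)\operatorname{expit}(\alpha^\top\phi).$$
This map is analytic with values in $L^\infty$. Indeed, $\phi$ is bounded, expit is holomorphic and bounded in a strip around the real axis, and $\Pi$ is bounded on $L^\infty$. The constraint space is spanned by $G$ and $r(\hat\alpha)$.

Suppose first that $r\equiv0$. By continuity in $\alpha$, all the $r(\alpha)$ then vanish outside one null set. So $\hat S=G$, and (F1)–(F3) hold with a fixed basis of $G$.

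Otherwise, let $r_k=\partial^kr/k!$. By analyticity, $r_k(\alpha_\infty)\ne0$ for some multi-index $k$. Let $j$ be its order, and put
$$c_N=\max_{|k|\le j}\eta_N^{|k|}\|r_k(\alpha_N)\|_2,\qquad b_{k,N}=\eta_N^{|k|}r_k(\alpha_N)/c_N .$$
For large $N$, $c_N$ is at least a positive constant times $\eta_N^j$.

By (S1), $\hat\alpha=\alpha_N+\eta_N\hat z$, where $\hat z$ is the coordinate vector of $Z_N$ up to $o_p(1)$. Taylor's formula gives, in $L^\infty$,
$$r(\hat\alpha)/c_N=\sum_{|k|\le j+1}\hat z^kb_{k,N}+O_p(N^{-1}).$$
For $|k|=j+1$, we have $\|b_{k,N}\|_\infty\to0$. For $|k|\le j$, we have $\|b_{k,N}\|_2\le1$, with equality for some $k$.

Apply Lemma S2 to each $r_k$. Along a subsequence, $b_{k,N}\to b_k$ in $L^\infty$ for all $|k|\le j+1$. Each $b_k$ is orthogonal to $G$, and at least one has norm one. The polynomial $z\mapsto\sum_kz^kb_k$ is therefore not identically zero, so it is nonzero for Lebesgue-almost every $z$.

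Let $\hat u$ consist of a basis of $G$ and $r(\hat\alpha)/c_N$. Then (F1) and (F2) hold. Since $Z$ has a density on $V$, so does (F3).

With one model, $P_w=P_w^1$, so $B_w=0$ and $s=\tau$. By (A1), $\tau$ is bounded away from zero. Lemma S1 now gives the existence of the weights and
$$\sqrt N(\hat\theta-\theta)/\hat s\xrightarrow{d}\tau\xi/\tau=\xi.$$
The distribution functions converge uniformly because $\Phi$ is continuous. ∎
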